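\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\HVI}{\mathrm{HVI}}
\newcommand{\qN}{$q$\textsc{NEHVI}}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\papertitle}{Noisy Expected Hypervolume Improvement Finds the Pareto Frontier at a Polynomial Rate but Identifies It at a Logarithmic Rate}

\title{\papertitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

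\begin{abstract}
Noisy expected hypervolume improvement (\qN{}) is a standard method for multi-objective Bayesian optimization with noisy evaluations. It is one-step optimal for the hypervolume of the true objective values at the evaluated designs. A decision-maker, however, never sees those values and has to choose a design from noisy data. We prove that the two tasks are exponentially far apart. Under a correctly specified Mat\'ern prior on a box, the in-sample hypervolume regret of \qN{} decays polynomially in the number of evaluations $n$, but the regret of the \emph{best possible} recommendation is $(\log n)^{-\Theta(1)}$. By this measure, \qN{} is far slower than random search. The result holds for every dimension, every number $M\ge2$ of objectives and every batch size, with exact or Monte Carlo integration. We identify the cause: isolated Pareto optima at vertices of the box. Without them, recommendations converge polynomially. We also show that with a fixed number of sample paths the worst-case in-sample regret is $(\gamma_n/n)^{1/(2M)}$ up to logarithms, where $\gamma_n$ is the information gain. Finally, adding a scalar offset to the candidate's value reduces both regrets to $\tilde O(n^{-1/(M-1)}+\sqrt{\gamma_n/n})$.
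\end{abstract}

\section{Introduction}

A multi-objective experiment ends with a decision. After the field trials or A/B tests are over, someone states a preferred trade-off and deploys one design. When measurements are noisy, an optimizer therefore has two jobs. It must evaluate good designs, and it must collect enough evidence to tell which designs are good.

Daulton, Balandat and Bakshy \citep{daulton21} introduced \qN{} for this setting. It averages the hypervolume improvement of a candidate over the joint posterior of the candidate and all earlier designs. Their guarantees concern a single step: one-step Bayes-optimality, a bound for greedy batch construction, and convergence of the sample average approximation. Their main experiments score a method by the true, unobserved values at the designs it evaluated. Their last appendix points out that noise may prevent the best of these designs from being identified, and examines this empirically. Two questions remain. How fast does \qN{} approach the Pareto frontier? How fast does it learn which designs lie on it?

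\textbf{Contributions:} Our main result is that \qN{} identifies the frontier only at a logarithmic rate, whatever rule is used to make the final recommendation (Theorem~\ref{thm:main}). The prior is not adversarial. It is the Mat\'ern model that the method is normally run with, and it is correctly specified. We then describe the objective functions on which this failure occurs (Theorem~\ref{thm:dich}). For the in-sample metric, we find the worst-case rate of the Monte Carlo algorithm, including the single-sample variant $q$\textsc{NEHVI-1} (Theorem~\ref{thm:mc}). Last, we give a modification that improves both rates and leaves the cached box decompositions of \citep{daulton21} unchanged (Theorem~\ref{thm:fix}). To our knowledge, these are the first convergence rates for \qN{} with noisy observations.

\section{Preliminaries}

We maximize $f=(f_1,\dots,f_M)$ over $\X$, where $M\ge2$. Vector inequalities, including strict ones, hold in every coordinate. A scalar added to a vector is added to every coordinate. For a reference point $r$, the hypervolume $\HV(Y)$ is the volume of $\bigcup_{y\in Y}[r,y]$, and $\HVI(y\mid Y)=\HV(Y\cup\{y\})-\HV(Y)$.

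\textbf{The model.} Except in Sections~\ref{sec:mc} and~\ref{sec:fix}, $\X=[0,1]^d$ and the $f_m$ are independent centered Gaussian processes (GPs). They share a Mat\'ern kernel with unit variance, fixed length scales and smoothness $\nu>1$; this includes $\nu=5/2$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\lambda I)$ noise, with $\lambda>0$.

\textbf{The algorithm.} After a fixed, possibly empty, initial design of $n_0$ points, evaluations are made in batches of size $q$. Let $X_t=(x_1,\dots,x_t)$ be the designs chosen so far, including pending ones. Let $\PP_t$ and $\E_t$ denote conditioning on the history available when $x_{t+1}$ is chosen, and let $\mu_t,\sigma_t$ be the posterior mean and standard deviation. Sequential greedy \qN{} chooses a maximizer $x_{t+1}$ of
\begin{equation}\label{eq:acq}
\alpha_t(x)=\frac1N\sum_{i=1}^N\HVI\big(\tilde f^{\,i}(x)\mid\tilde f^{\,i}(X_t)\big),
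\end{equation}
where the $\tilde f^{\,i}$ are fresh independent sample paths from $\PP_t$. We write $N=\infty$ for the exact criterion $\alpha_t(x)=\E_t\HVI(f(x)\mid f(X_t))$. The case $N=1$ is $q$\textsc{NEHVI-1} with exact sample paths. If $\alpha_t\equiv0$, then $x_{t+1}$ is uniform on $\X$. Other ties are broken by any measurable rule. The budget $n$ is always the end of a batch.

\section{Related Work}

The single-objective ancestor of \qN{} is noisy expected improvement \citep{letham}. Its authors observe that it never replicates a design, and explain that nearby evaluations can reduce uncertainty instead. For several objectives, Theorem~\ref{thm:dich} shows when this explanation is right and when it fails.

The closest negative results concern expected improvement (EI) on finitely many independent arms. There EI gives only logarithmically many samples to \emph{suboptimal} arms \citep{ryzhov,qin}. Here an \emph{optimal} design is neglected, together with a continuum of correlated neighbors. Inconsistency is known for noiseless EI on constructed examples \citep{yarotsky}, and for $q$EHVI on a constructed prior with preference feedback \citep{astudillo}. Positive results for EI cover noiseless evaluations \citep{bull} or a single incumbent \citep{wang25,zhou}. They do not apply to an uncertain frontier.

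Hypervolume regret bounds are known for other algorithms. Golovin and Zhang \citep{golovin} write hypervolume as an average of scalarizations and analyze random scalarizations. Zhang \citep{zhang} proves an $\tilde O(dn^{-1/2}+n^{-1/(M+1)})$ bound for noisy linear objectives, and a lower bound of order $n^{-1/(M-1)}$. Wang et al.\ \citep{caps} treat noiseless optimization of a fixed-size set. Marescaux and Auger \citep{marescaux} obtain rates for greedy improvement on two-objective frontiers by comparing the best improvement with the remaining gap. Our inequality \eqref{eq:gap} is in the same spirit.

We borrow the telescoping of expected gains \citep{bect}, the fact that a posterior sample has the same law as the truth \citep{russo}, and information-gain counting \citep{srinivas,desautels}. The offset in Section~\ref{sec:fix} combines optimism with $\epsilon$-dominance, as do SMS-EGO \citep{sms} and $\epsilon$-PAL \citep{pal}.

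\section{Background on Hypervolume Regret}

We describe a preference by a point of $\mathcal U=\{u\ge r: u_m=r_m\text{ for some }m\}$, with the Chebyshev utility $s_u(y)=[\min_m(y_m-u_m)]_+$. Give $\mathcal U$ its $(M-1)$-dimensional Lebesgue measure. The map $(u,s)\mapsto u+s$ is a measure-preserving bijection from $\mathcal U\times[0,\infty)$ onto $\{z\ge r\}$. This gives a version of the identity in \citep{golovin}:
\begin{equation}\label{eq:hv}
\HV(Y)=\int_{\mathcal U}\sup_{y\in Y}s_u(y)\,du .
\end{equation}

\begin{definition}
The \emph{in-sample regret} is $R_n=\HV(f(\X))-\HV(f(X_n))$.
\end{definition}

\begin{definition}
A \emph{recommendation} is a measurable map $\pi:\mathcal U\to\X$ computed from the $n$ observations. Its \emph{decision regret} is
\[
\cL(\pi,f)=\int_{\mathcal U}\Big[\max_{x\in\X}s_u(f(x))-s_u\big(f(\pi(u))\big)\Big]du .
\]
\end{definition}

The quantity $R_n$ is the metric of \citep{daulton21}. By \eqref{eq:hv}, it is the decision regret of someone who knows $f$ and picks the best evaluated design for each preference. Without noise, a decision-maker can do exactly that. With noise, $\cL$ measures what they actually lose.

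\section{Identifying the Pareto Frontier from Noisy Observations}

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $d$, $M$ and $\nu$, with the following property. For every $q$, every $N\in\{1,2,\dots,\infty\}$, every initial design and all large $n$, \qN{} satisfies
\[
\E R_n\le n^{-c}\qquad\text{and}\qquad(\log n)^{-C}\le\inf_\pi\E\,\cL(\pi,f)\le(\log n)^{-c}.
\]
The infimum is over all recommendations. For uniform random search, it is at most $n^{-c}$.
\end{theorem}

To reach expected decision regret $\epsilon$, random search thus needs polynomially many evaluations in $1/\epsilon$, while \qN{} needs $\exp(\epsilon^{-\Theta(1)})$.

\subsection{The role of isolated optima}

\begin{definition}
A vertex $\xi$ of $\X$ is an \emph{isolated optimum} of $f$ if $f(\xi)>r$, every objective has a negative derivative along every edge leaving $\xi$, and no $x\ne\xi$ has $f(x)\ge f(\xi)$.
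\end{definition}

Let $\mathsf{Non}$ be the event that $f$ has no isolated optimum. Let $\mathsf{Iso}$ be the event that it has one and that the vertices do not account for the whole frontier. The second condition means that some $x^\circ$ has $f(x^\circ)>r$ and no vertex $\xi$ has $f(\xi)\ge f(x^\circ)$.

\begin{theorem}\label{thm:dich}
In the setting of Theorem~\ref{thm:main}, both events have positive probability, and as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\sup_\pi\PP\big(\mathsf{Iso}\text{ and }\cL(\pi,f)\le(\log n)^{-C}\big)\to0$;
\item[(b)] $\inf_\pi\PP\big(\mathsf{Non}\text{ and }\cL(\pi,f)\ge n^{-c}\big)\to0$.
\end{enumerate}
\end{theorem}

The slow rate is therefore not due to rare near-ties. It occurs with probability tending to one on a fixed class of problems. With several objectives, there is always a preference under which the isolated optimum is tied with another part of the frontier.

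\subsection{Why nearby evaluations do not help}

The criterion \eqref{eq:acq} vanishes at evaluated designs. This alone proves nothing, since the algorithm could in effect replicate a vertex by crowding evaluations around it. Crowded evaluations say little about derivatives, so the posterior might keep predicting small improvements there.

We exclude this by comparing posterior probabilities. Take a plausible path that predicts a tiny improvement next to the vertex. We perturb it into a path that predicts a much larger improvement somewhere. The perturbation comes from a short list, and it is small in the Cameron--Martin norm of the posterior wherever the earlier designs lie. The large improvement is then nearly as likely as the tiny one, and the algorithm prefers it. As a result, a cube of side $(\log n)^{-O(1)}$ at the vertex receives only $(\log n)^{O(1)}$ evaluations. See Appendix~\ref{app:main} for the proofs.

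\section{In-Sample Regret with Finitely Many Sample Paths}\label{sec:mc}

The remaining results allow more general priors. Call a prior \emph{admissible} if the objectives are independent GPs with a common kernel of variance at most one, and one of the following holds.
\begin{itemize}
\item It is a fixed centered prior on $[0,1]^d$ with Lipschitz sample paths.
\item It may depend on $n$, but $|\X|\le n^A$ and the means are bounded by $A$, for a constant $A$.
\end{itemize}
Let $\gamma_n$ be the maximum of $\frac12\log\det(I+K/\lambda)$ over kernel matrices $K$ of $n$ designs, and put $\epsilon_n=\sqrt{(1+\gamma_n)/n}$. The notation $\tilde O$ hides powers of $\log n$.

\begin{theorem}\label{thm:mc}
Fix $q$ and $N<\infty$. For every admissible prior, \qN{} has $\E R_n=\tilde O(\epsilon_n^{1/M})$. Conversely, there are admissible priors with $\gamma_n=O(1)$, and a one-point initial design, for which $\E R_n=\Omega(\epsilon_n^{1/M})$.
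\end{theorem}

The $M$th root has a geometric source. A sample path that overestimates one extreme design by $\epsilon$ sees a slab of volume of order $\epsilon$. A real gap of width $\delta$ in the frontier may offer only $\delta^M$. See Appendix~\ref{app:mc} for the proof.

\section{Faster Rates with an Offset}\label{sec:fix}

Let $w_t(x)=\sigma_t(x)\log n+1/n$ and $\epsilon=(\log n)^2(n^{-1/(M-1)}+\epsilon_n)$. Replace \eqref{eq:acq} by
\begin{equation}\label{eq:fix}
\alpha_t^+(x)=\frac1N\sum_{i=1}^N\HVI\big(\tilde f^{\,i}(x)+3w_t(x)-\epsilon\ \big|\ \tilde f^{\,i}(X_t)\big).
\end{equation}
The offset is positive at poorly known designs, which makes them worth replicating. It is negative at well-known designs, which removes the thin slabs. The sampled frontiers, and hence their box decompositions, are the same as before.

\begin{theorem}\label{thm:fix}
Take any admissible prior, any fixed $N\in\{1,2,\dots,\infty\}$, and any batch size $q\le n/((1+\gamma_n)\log n)$. If designs are chosen by maximizing \eqref{eq:fix}, there is a recommendation $\pi$ with values in $X_n$ such that
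\[
\E R_n\le\E\,\cL(\pi,f)=\tilde O\big(n^{-1/(M-1)}+\epsilon_n\big).
\]
\end{theorem}

See Appendix~\ref{app:fix} for the proof. No algorithm can avoid the first term in the worst case (\citep{zhang}; see also Appendix~\ref{app:mc}). For $M\ge3$, the bound is therefore optimal up to logarithms over priors with polylogarithmic $\gamma_n$.

\section{Discussion}

Integrating over an uncertain frontier credits the optimizer for every good design it has evaluated, whether or not that design can be recognized. We showed that the cost of this can be exponential, and that benchmarks based on noiseless in-sample values do not measure it.

The results have limitations. They are asymptotic, and we do not determine the power of $\log n$ in Theorem~\ref{thm:main}. The probability of $\mathsf{Iso}$ is small when $d$ and $M$ are large. We assume known hyperparameters, exact acquisition maximization, and exact integration or exact sample paths. Quasi-Monte Carlo base samples and Fourier features are not analyzed. The sharp in-sample exponent for $N=\infty$ remains open.

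\clearpage
\appendix
\begin{center}{\Large\bf Appendix to:\\[1ex]\papertitle}\end{center}

\section{Computing with Hypervolumes and Posteriors}

Throughout, $\ell=\log n$ and $n$ is large. The constants $c,C>0$ may change from line to line. In Appendix~\ref{app:main}, the exponents in powers such as $\ell^C$ and $L^C$ depend only on $d,M,\nu$. Other constants may depend on all fixed parameters. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-p})$ for every $p$, uniformly in $t$. Distances are in the maximum norm, and designs are counted with multiplicity.

\textbf{Hypervolumes.} Suppose all objective values are bounded by $L\ge1$. Then the integrand in \eqref{eq:hv} vanishes outside a set of measure $CL^{M-1}$. Changing all values by at most $\delta$ therefore changes $\HV$ and $\HVI$ by at most $CL^{M-1}\delta$. For a function $F:\X\to\mathbb R^M$, define the best available improvement
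\[
I_t(F)=\max_x\HVI(F(x)\mid F(X_t)).
\]
It is nonincreasing in $t$. If $s_u(y)\ge s+\delta$ and $\sup_Ys_u\le s$, where $s\ge0$ and $\delta>0$, then the cube $u+(s,s+\delta]^M$ is dominated by $y$ and is disjoint from the region dominated by $Y$. Hence
\begin{equation}\label{eq:gap}
\HVI(y\mid Y)\ge\big[s_u(y)-\sup\nolimits_Ys_u\big]_+^M,\qquad\text{so}\quad R_n\le CL^{M-1}I_n(f)^{1/M}\ \text{ if }\|f\|_\infty\le L.
\end{equation}

\textbf{Soft minima.} The soft minimum with center $z$ and temperature $\tau$ is $\Psi(y)=-\tau\log\sum_me^{-(y_m-z_m)/\tau}$. Its gradient is a positive probability vector, and
\[
\Psi(y+s)=\Psi(y)+s,\qquad 0\le\min_m(y_m-z_m)-\Psi(y)\le\tau\log M,\qquad\Psi(y)-\Psi(y')\le\max_m(y_m-y'_m).
\]

\textbf{The Mat\'ern prior.} Put $a=\min(1,\nu-1)/2$. Let $\|\cdot\|$ be the $C^{1,a}$ norm, which bounds values, first derivatives and the $a$-H\"older constants of first derivatives. We use the following standard facts \citep{wendland,dacosta,bogachev}.

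The reproducing kernel Hilbert space $H$ is the Sobolev space of order $\nu+d/2$ on $\X$, with an equivalent norm. It contains all smooth functions, and it satisfies $\|g\|\le C\|g\|_H$ and $\|gg'\|_H\le C\|g\|_H\|g'\|_H$. Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $0\le\varphi\le\varphi(0)=1$. Then $\|\varphi((\cdot-z)/\delta)\|_H\le C\delta^{-\nu}$ for $\delta\le1$. Sample paths lie in $C^{1,a}$, Fernique's theorem gives $\PP(\|f\|>L)\le Ce^{-cL^2}$, and the prior has full support in $C^1$.

\textbf{The posterior.} Under $\PP_t$, the objectives are independent GPs with Cameron--Martin norm
\[
|g|_t^2=\|g\|_H^2+\lambda^{-1}\sum_{x_i\text{ observed}}g(x_i)^2 .
\]
It follows that $|gg'|_t\le C\|g\|_H|g'|_t$. If $|g|_t\le1$, then $\|g\|\le C$, and at most $\lambda/s^2$ observed designs have $|g(x_i)|\ge s$.

Let $\Lambda$ evaluate a function, or one of its partial derivatives, at a point. Its posterior standard deviation is $\sigma_t(\Lambda)=\max\{\Lambda g:|g|_t\le1\}$. We write $g_\Lambda$ for the maximizer, and $g_z$ when $\Lambda$ is the value at $z$. Among $k$ observed designs, one has $|g(x_i)|\le\sqrt{\lambda/k}\,|g|_t$. Therefore
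\begin{equation}\label{eq:sd}
\sigma_t(x)\le C(\delta+k^{-1/2})\quad\text{if $k$ observed designs lie within $\delta$ of $x$.}
\end{equation}

The notation $F+g$ means that the scalar function $g$ is added to every objective. By the Cameron--Martin formula, the law of $f+g$ has a density with second moment $e^{M|g|_t^2}$ with respect to the law of $f$. Under the shifted law, the log-density is $\mathcal N(M|g|_t^2/2,\,M|g|_t^2)$. Cauchy--Schwarz and a Gaussian tail bound give, for every measurable set $\mathcal S$,
\begin{align}
\PP_t(f+g\in\mathcal S)&\le e^{M|g|_t^2/2}\,\PP_t(\mathcal S)^{1/2},\label{eq:cs}\\
\PP_t(f+g\in\mathcal S)&\le3\,\PP_t(\mathcal S)+\negl\qquad\text{if }|g|_t\le1/\ell.\label{eq:shift}
\end{align}
Here $g$ and $\mathcal S$ may depend on the history.

\textbf{Confidence bands.} For an admissible prior, define
\[
\cK_t=\{F:\|F\|_\infty\le\ell\ \text{ and }\ |F_m-\mu_{t,m}|\le w_t\text{ on $\X$ for all }m\}.
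\]
Then $\PP(f\notin\cK_t)=\negl$. On a finite domain, this is a union bound. On the cube, apply the union bound to a grid of mesh $n^{-2}$. The bound extends off the grid because $\sigma_t$ is $C$-Lipschitz, and $f-\E_tf$ is $\ell$-Lipschitz outside a negligible event, by Fernique's theorem and Jensen's inequality.

\section{Theoretical Results on Identification}\label{app:main}

\subsection{Large improvements are soon exhausted}

Let $\cB_t(L)=\{F:\|F\|\le L,\ I_t(F)\ge1/L\}$. This set grows with $L$ and shrinks with $t$.

\begin{lemma}\label{lem:budget}
For $L\ge\ell$, we have $\sum_{n_0\le t<n}\PP(f\in\cB_t(L))\le L^C$, and hence $\PP(f\in\cB_n(L))\le L^C/n$. If $N=\infty$, then also $\PP_t(\cB_t(L))\le L^C\max\alpha_t$.
\end{lemma}

\begin{proof}
If $\|F\|\le L$, the map $x\mapsto\HVI(F(x)\mid F(X_t))$ is $CL^M$-Lipschitz and vanishes on $X_t$.

Let $N=\infty$. A fixed grid of $L^C$ points contains, for each $F\in\cB_t(L)$, a point with improvement at least $1/(2L)$. Summing $\alpha_t$ over the grid proves the last claim. The first claim follows because $\sum_t\E\max\alpha_t$ telescopes to at most $\E\HV(f(\X))<\infty$.

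Let $N<\infty$. The sum in the lemma is the expected number of steps at which $\tilde f^{\,1}\in\cB_t(L)$. Outside a negligible event, all samples at all steps have norm at most $L$. At a step with $\tilde f^{\,1}\in\cB_t(L)$ we then have $\alpha_t(x_{t+1})\ge1/(NL)$, so $x_{t+1}$ is at distance at least $L^{-C}$ from $X_t$. By packing, this happens at most $L^C$ times.
\end{proof}

\subsection{Moving an optimum away from the designs}

For $v\in H$, call $F$ \emph{$(v,L)$-exposed} if $\|F\|\le L$ and some $x^\circ$ satisfies $F(x^\circ)\ge r+1/L$ and
\[
\max_m\big(F_m(x^\circ)-F_m(x)\big)\ge1/L\qquad\text{whenever $x$ is a vertex or }|v(x)|<1/L.
\]

\begin{lemma}\label{lem:avoid}
If $L\ge\ell$ and $|v|_t\le1$, then $\PP_t(f\text{ is $(v,L)$-exposed})\le L^C\,\PP_t(\cB_t(L^C))+\negl$.
\end{lemma}

\begin{proof}
Put $k=\lceil\lambda L^2\rceil+q$ and consider the $(k+1)^2$ functions
\[
g_\theta(x)=v(x)\big(\theta_1+\theta_2\,\mathbf 1^\top x\big),\qquad\theta\in\frac{L^{-2}}{k+1}\{1,\dots,k+1\}^2 .
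\]
They satisfy $|g_\theta|_t+\|g_\theta\|\le CL^{-2}$. By \eqref{eq:shift} and a union bound, it suffices to show that every exposed $F$ has $F+g_\theta\in\cB_t(L^C)$ for some $\theta$.

Let $\Psi$ be the soft minimum with center $F(x^\circ)$ and temperature $L^{-2}$. Put $S=\Psi\circ F$, so that $\|S\|\le CL^4$ and $S(x^\circ)\ge-CL^{-2}$. Let $Z$ be the set of points that are within $L^{-3}$ of a vertex or have $|v|<1/L$. Then $S\le-1/(2L)$ on $Z$. For every $\theta$, the value of $S+g_\theta$ at $x^\circ$ therefore exceeds its values on $Z$ by at least $1/(4L)$.

At most $k$ designs, observed or pending, lie outside $Z$. For such a design $x_i$, pick a coordinate $j$ in which it lies in $[L^{-3},1-L^{-3}]$. With $b=\partial_jv(x_i)$,
\[
\partial_jg_\theta(x_i)=\theta_1b+\theta_2\big(b\,\mathbf 1^\top x_i+v(x_i)\big).
\]
One of the two coefficients has absolute value at least $|v(x_i)|/(d+1)\ge1/((d+1)L)$. On each line of the $\theta$-grid in the corresponding direction, at most one $\theta$ satisfies
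\[
|\partial_j(S+g_\theta)(x_i)|<\frac{L^{-3}}{2(d+1)(k+1)}.
\]
The designs outside $Z$ thus exclude at most $k(k+1)<(k+1)^2$ values of $\theta$. Fix a value that is not excluded. The gradient of $S+g_\theta$ is H\"older with constant $CL^4$. Moving any design outside $Z$ by $L^{-C}$ along $e_j$ or $-e_j$ therefore stays in $\X$ and increases $S+g_\theta$ by at least $\eta=L^{-C'}$. We may take $\eta\le1/(4L)$.

Let $F'=F+g_\theta$, and let $x^*$ maximize $\Psi\circ F'=S+g_\theta$. We have shown that $\Psi(F'(x_i))\le\Psi(F'(x^*)-\eta)$ for every design. So no design dominates a point of the cube $F'(x^*)-[0,\eta)^M$. Moreover, $\Psi(F'(x^*))\ge-CL^{-2}$ gives $F'(x^*)\ge F(x^\circ)-CL^{-2}$, so the cube lies above $r$. Hence $I_t(F')\ge\eta^M$.
\end{proof}

\begin{lemma}\label{lem:null}
The following holds $\PP_t$-almost surely. If $f(x^\circ)>r$ for some $x^\circ$, and no vertex $\xi$ has $f(\xi)\ge f(x^\circ)$, then $I_t(f)>0$.
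\end{lemma}

\begin{proof}
Take a soft minimum $\Psi$ with a rational center close to $f(x^\circ)$ and a small rational temperature. Then every maximizer of $\Psi\circ f$ has $f>r$ and is not a vertex. If $I_t(f)=0$, some design $x_i$ weakly dominates a maximizer, so $x_i$ is itself a maximizer. Hence $\nabla\Psi(f(x_i))^\top\partial_jf(x_i)=0$ for some $j$. The vector $(f(x_i),\partial_jf(x_i))$ is a nondegenerate Gaussian, because $H$ contains the affine functions. So this equation has probability zero. There are only countably many triples $(\Psi,i,j)$.
\end{proof}

\subsection{Few evaluations near an isolated optimum}

By symmetry, we may take the isolated optimum to be the origin. For $0<\kappa\le1/4$, put $U=[0,\kappa]^d$. Let $\cE$ be the set of functions $F$ such that:
\begin{itemize}
\item[(E1)] $F(0)\ge r+\kappa$, and $\partial_jF_m\le-\kappa$ on $U$ for all $j,m$;
\item[(E2)] $\max_m(F_m(0)-F_m(x))\ge\kappa^2$ for all $x\notin U$;
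\item[(E3)] some $x^\circ$ has $F(x^\circ)\ge r+\kappa$ and $\max_m(F_m(x^\circ)-F_m(\xi))\ge\kappa$ for every vertex $\xi$.
\end{itemize}
By compactness, each function in $\mathsf{Iso}$ with an isolated optimum at $0$ belongs to $\cE$ for all small $\kappa$. It therefore suffices to prove Theorem~\ref{thm:dich}(a) on $\cE$, for fixed $\kappa$.

Let $\Gamma\ni0$ be a grid of mesh $\ell^{-2/a}$. A \emph{grid functional} is a value or partial derivative at a point of $\Gamma$. Define the typical set
\[
\cT_t=\{F:\|F\|\le\ell,\ |\Lambda(F_m-\mu_{t,m})|\le\ell\,\sigma_t(\Lambda)\text{ for all $m$ and all grid functionals }\Lambda\}.
\]
We will use the following observation twice.
\begin{itemize}
\item[$(*)$] Let $F,F^\circ\in\cT_t$, and let $D$ be the identity or some $\partial_j$. Suppose $|D(F_m-F_m^\circ)(x)|\ge\kappa^2/2$. Let $\Lambda$ evaluate $D$ at the grid point nearest to $x$. Then $Dg_\Lambda\ge\ell^{-2}$ at all points within $\ell^{-2/a}$ of $x$.
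\end{itemize}
Indeed, $|\Lambda(F_m-F_m^\circ)|\ge\kappa^2/2-C/\ell$, so $\Lambda g_\Lambda=\sigma_t(\Lambda)\ge\kappa^2/(8\ell)$. Over the distances involved, $Dg_\Lambda$ varies by at most $C\ell^{-2}$.

Call step $t$ \emph{regular} if $\PP_t(\cE)\ge1/n$ and $\E_t[(1+\|f\|)^M;\|f\|>\ell]\le e^{-\ell^{3/2}}$. At a regular step, $\E_t[(1+\|f\|)^M;f\notin\cT_t]=\negl$, and so $\PP_t(\cE\cap\cT_t)\ge1/(2n)$. We have
\begin{equation}\label{eq:reg}
\PP(f\in\cE\text{ and some step $t\le n$ is irregular})\to0 .
\end{equation}
For the first condition, condition on the first time it fails, which gives the bound $1/n$. For the second, use Markov's inequality and a union bound.

Let $Q=[0,h]^d$ with $h=\ell^{-p}$, where $p$ is a large constant. Call step $t$ \emph{crowded} if $Q$ contains at least $h^{-2}$ observed designs. At such a step, $\sigma_t(0)\le Ch$ by \eqref{eq:sd}. The typical paths that could attract the algorithm to $Q\setminus\{0\}$ form the set
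\[
\cA_t=\big\{F\in\cT_t:\ \HVI(F(x)\mid F(X_t))>0\text{ and }F_m(x)\ge F_m(0)\text{ for some }x\in Q\setminus\{0\}\text{ and some }m\big\}.
\]

\begin{lemma}\label{lem:escape}
There is a constant $C_1$, independent of $p$, such that for all sufficiently large $p$ and at every regular crowded step,
\[
\PP_t(\cA_t)\le\ell^{C_1}\,\PP_t(\cB_t(\ell^{C_1}))+\negl .
\]
\end{lemma}

\begin{proof}
Fix $F^\circ\in\cE\cap\cT_t$. Take $F\in\cA_t$, with $m$ as in the definition. Then
\begin{equation}\label{eq:three}
|F(0)-F^\circ(0)|\le C\ell h,\qquad\max_j\partial_jF_m(0)\ge-C\ell h^a,\qquad\max_{i\le t}\min_k\big(F_k(x_i)-F_k(0)\big)\le C\ell h.
\end{equation}
The first bound uses $\sigma_t(0)\le Ch$. The second uses the mean value theorem. The third holds because some point of $Q$ is dominated by no design. In particular, $F(0)\ge r+\kappa/2$.

Put $\rho=\ell^{-7}/|\Gamma|$. If some $x$ has $F(x)\ge F(0)+\rho$, then \eqref{eq:three} gives $I_t(F)\ge(\rho/2)^M$, so $F\in\cB_t(\ell^C)$. Assume from now on that there is no such $x$.

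\emph{Step 1: confining a maximizer to $U$.} Fix a smooth $\psi:\X\to[0,1]$ that vanishes near $0$ and equals one outside $U$. Put
\[
G=-\frac{\psi}{\ell^2|\Gamma|}\sum_{z\in\Gamma}g_z^2,\qquad\text{so that }G\le0\text{ and }|G|_t\le C\ell^{-2}.
\]
Let $\Psi$ be the soft minimum with temperature $\rho^2$ whose center has coordinates $F_k(0)-\rho\mathbf 1\{k\ne m\}$. Put $S=\Psi\circ F+G$. Then $\|S\|\le K:=\ell^3\rho^{-2}$ and $S(0)\ge-\rho$. By our assumption, $\Psi\circ F\le2\rho$ everywhere.

Let $x\notin U$. If $\Psi(F(x))<-\rho$, then $S(x)<S(0)$. Otherwise $F(x)\ge F(0)-2\rho$. In that case (E2) and \eqref{eq:three} give $F_k(x)-F_k^\circ(x)\ge\kappa^2/2$ for some $k$. By $(*)$, $G(x)\le-\ell^{-6}/|\Gamma|=-\ell\rho$, and again $S(x)<S(0)$. So $S$ has a maximizer $y\in U$.

\emph{Step 2: finding an uncertain derivative.} We claim that $\partial_jS(y)\ge-\ell^{-5}$ for some $j$. If $y\ne0$, the derivative vanishes in any coordinate in which $y$ is positive. If $y=0$, the claim follows from \eqref{eq:three}, because $G$ vanishes near $0$ and each objective $k\ne m$ has weight at most $e^{-1/\rho}$ in $\nabla\Psi(F(0))$.

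Up to an error $C\ell^{-2}$, the number $\partial_jS(y)$ is a convex combination of the $\partial_jF_k(y)$. By (E1), some $k$ therefore has $\partial_j(F_k-F_k^\circ)(y)\ge\kappa/2$. Let $\Lambda$ be the grid functional given by $(*)$. Fix a smooth $\chi$ that equals one on $[0,1/2]^d$ and vanishes at all nonzero vertices. Put $v=\ell^{-2}\chi g_\Lambda$. Then $|v|_t\le C\ell^{-2}$, and $\partial_jv\ge\ell^{-4}$ within $\ell^{-2/a}$ of $y$.

\emph{Step 3: tilting.} Put $\delta=(K\ell^5)^{-1/a}$, $s=\delta\ell^{-5}$ and $y'=y+\delta e_j$. Then
\[
S(y')\ge S(y)-\delta\ell^{-5}-K\delta^{1+a}=\max S-2s,\qquad v(y')-v(y)\ge\ell s.
\]
So $|v(x^\circ)|\ge\ell s/2$ for some $x^\circ\in\{y,y'\}$. For the appropriate sign, $(S\pm v)(x^\circ)\ge\max S+2s$. On the other hand, $(S\pm v)(x)\le\max S+s$ whenever $|v(x)|<s$. This includes every vertex, since $v$ vanishes at the nonzero ones and $|v(0)|\le Ch<s$ for large $p$.

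Let $F'=F+G\pm v$, so that $\Psi\circ F'=S\pm v$. The last two bounds give $\max_k(F'_k(x^\circ)-F'_k(x))\ge s$ for all such $x$. Also $F'(x^\circ)\ge F(0)-2\rho\ge r+s$ and $\|F'\|\le2\ell$. Hence $F'$ is $(v,1/s)$-exposed.

The function $G$ does not depend on $F$, and there are at most $2d|\Gamma|$ choices of $\pm v$. Apply \eqref{eq:shift} and Lemma~\ref{lem:avoid} to each choice and sum. None of $\Gamma$, $\rho$ and $s$ depends on $p$, so neither does $C_1$.
\end{proof}

\begin{proposition}\label{prop:starve}
For a suitable $p$ and a constant $C_2$, we have $\PP(f\in\cE\text{ and }|X_n\cap Q|>\ell^{C_2})\to0$.
\end{proposition}

\begin{proof}
The initial design and the steps that are not crowded put at most $n_0+h^{-2}+q$ designs in $Q$. By \eqref{eq:reg}, it remains to count the regular crowded steps with $x_{t+1}\in Q$. Call these steps \emph{visits}.

\emph{The case $N=\infty$.} Write $\alpha_t^*=\max\alpha_t$. By (E3), every $F\in\cE\cap\cT_t$ is $(v,n)$-exposed for the constant function $v=1/n$, and $|v|_t\le1$. Lemmas~\ref{lem:budget} and~\ref{lem:avoid} therefore give $\alpha_t^*\ge n^{-C}$ at regular steps.

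For $x\in Q$, the quantity $\HVI(F(x)\mid F(X_t\cup\{0\}))$ vanishes on $\cT_t\setminus\cA_t$ and is at most $C\ell^Mh$ on $\cA_t$. At a visit, Lemmas~\ref{lem:budget} and~\ref{lem:escape} give
\[
\E_t\HVI\big(f(x_{t+1})\mid f(X_t\cup\{0\})\big)\le\ell^Ch\,\alpha_t^*+\negl .
\]
Here $C$ does not depend on $p$. Fix $p$ so large that the right side is at most $\alpha_t^*/2$.

Let $W_t=\alpha_t(0)\le\alpha_t^*$. We always have $\E_tW_{t+1}\le W_t$. Adding $0$ and $x_{t+1}$ to $X_t$ gives the same total improvement in either order. So at a visit,
\[
0\le\E_tW_{t+1}\le W_t+\tfrac12\alpha_t^*-\alpha_t^*\le\tfrac12W_t .
\]
In particular, $W_t\ge\alpha_t^*/2\ge n^{-C}$ at a visit. If $J_t$ counts the visits before step $t$, then $2^{J_t}W_t$ is a nonnegative supermartingale with bounded initial mean. With probability $1-O(1/n)$, it stays below $n$. On that event there are at most $C\ell$ visits.

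\emph{The case $N<\infty$.} Suppose $\alpha_t\not\equiv0$ and all samples lie in $\cT_t\setminus\cA_t$. If $x\in Q\setminus\{0\}$ has positive improvement under a sample $F$, then $F(x)<F(0)$, so the origin has strictly larger improvement under $F$. Hence $x_{t+1}\notin Q\setminus\{0\}$. The origin itself is chosen with positive acquisition value at most once.

By Lemmas~\ref{lem:budget} and~\ref{lem:escape}, the expected number of regular crowded steps with a sample outside $\cT_t\setminus\cA_t$ is at most
\[
N\ell^{C_1}\sum_t\PP\big(f\in\cB_t(\ell^{C_1})\big)+\negl\le\ell^C.
\]
With probability tending to one, there are at most $\ell^{C+1}$ such steps.

It remains to count the steps with $\alpha_t\equiv0$. They draw their designs from an i.i.d.\ uniform sequence. With probability tending to one, its first $\ell^C$ terms include $\ell^4+q$ points within $\ell^{-2}$ of each $z\in\Gamma$. Once these terms have been used, \eqref{eq:sd} gives $\sigma_t\le C\ell^{-2}$ on $\Gamma$. Any two members of $\cT_t$ then differ by at most $C/\ell$ everywhere. At a regular step, all of them satisfy (E3) with $\kappa/2$ in place of $\kappa$. By Lemma~\ref{lem:null}, the probability of any further regular step with $\alpha_t\equiv0$ is negligible.
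\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}

\textbf{Positive probability.} Start from $F_m(x)=r_m+d+1-\mathbf 1^\top x$ for all $m$, and add to $F_M$ a smooth interior bump of height $2d$. A $C^1$ neighborhood of this function lies in $\mathsf{Iso}$. A neighborhood of the function with all components $-\|x-\frac12\mathbf 1\|_2^2$ lies in $\mathsf{Non}$. The prior has full support, so both events have positive probability.

\textbf{Part (a).} Condition on a history with $|X_n\cap Q|\le\ell^{C_2}$. This fixes $\pi$. Put $g=\Delta\varphi(\cdot/h)$, where $\Delta=\ell^{-C}\le\ell^{-2}$ is small enough that $|g|_n\le1/\ell$. We claim that
\begin{equation}\label{eq:two}
\cL(\pi,F)+\cL(\pi,F+ig)\ge2c\Delta^M\qquad\text{for all }F\in\cE\text{ and }1\le i\le\ell .
\end{equation}
Put $b=i\Delta$ and $\Phi(z)=\sup_{x\notin U}\min_k(F_k(x)-z_k)$. By (E2), $\Phi(F(0))\le-\kappa^2$. By (E3), $F_m(x^\circ)\ge F_m(0)+\kappa$ for some $m$, and so $x^\circ\notin U$. Let $z'$ have $m$th coordinate $F_m(0)$ and other coordinates $r_k+\kappa/2$. Then $\Phi(z')\ge\kappa/2$. By continuity, $\Phi(z)=b/2$ for some $z$ on the segment from $F(0)$ to $z'$.

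Write $z=u_0+s_0$, with $u_0\in\mathcal U$ and $s_0\ge\kappa/2$. We have $z\le F(0)$ and $z_m=F_m(0)$. Under $F$, the best utility $s_{u_0}$ is therefore $s_0$ inside $U$, where it is attained at the origin, and $s_0+b/2$ outside $U$. Under $F+ig$, the origin has utility $s_0+b$, and nothing changes outside $U$. For every $u$ within $b/16$ of $u_0$, the design $\pi(u)$ thus loses at least $3b/8$ under one of the two functions. These $u$ have measure at least $(b/16)^{M-1}$. This proves \eqref{eq:two}.

Let $\mathcal S=\{F\in\cE:\cL(\pi,F)<c\Delta^M\}$. By \eqref{eq:two}, the sets $\mathcal S-ig$ for integers $0\le i\le\ell$ are disjoint. One of them has posterior probability at most $1/\ell$. Applying \eqref{eq:cs} to that set, with the shift $-ig$, gives $\PP_n(\mathcal S)\le e^{M/2}\ell^{-1/2}$. Together with Proposition~\ref{prop:starve}, this proves (a).

\textbf{Part (b).} Almost surely on $\mathsf{Non}$, every vertex $\xi$ satisfies one of the following:
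\begin{itemize}
\item[(i)] $f_m(\xi)<r_m$ for some $m$;
\item[(ii)] $f(x)>f(\xi)$ for some $x$;
\item[(iii)] some objective has a positive derivative along an edge leaving $\xi$.
\end{itemize}
To see this, note that values and derivatives at $\xi$ have no atoms. The only other possibility is then that $Y=\max_{|x-\xi|\ge\delta}\min_m(f_m(x)-f_m(\xi))$ equals zero for some rational $\delta$. Adding $\theta\varphi((\cdot-\xi)/\delta)$ to $f$ lowers $Y$ by $\theta$ and preserves null sets. An atom of $Y$ at zero would thus give an atom at every real number, which is impossible.

Almost surely, distinct vertices also have distinct values in every objective. So it suffices to consider, for fixed $\kappa>0$, the set $\cE'$ of functions with $\|F\|\le1/\kappa$ for which all these strict inequalities hold with margin $\kappa$.

Let $L=n^c$. Call $F\in\cE'$ \emph{unresolved} if it has a Pareto optimal design $x$ with $F(x)\ge r+1/L$ and $\sigma_n(x)\ge1/L$. Let $z$ be the point nearest to $x$ in a grid of mesh $L^{-2}$. Put $v=g_z$, so that $v(x)\ge1/(2L)$. We claim that $F'=F+L^{-2}v^2$ is $(v,L^6)$-exposed.

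Pareto optimality of $x$ gives
\begin{equation}\label{eq:b}
\max_m\big(F'_m(x)-F'_m(x')\big)\ge L^{-4}/5\qquad\text{whenever }|v(x')|<L^{-6}.
\end{equation}
If no vertex has $F'(\xi)\ge F'(x)-L^{-5}$, the claim holds with $x^\circ=x$. Otherwise, take such a vertex $\xi$. Then $F(\xi)\ge F(x)-CL^{-2}$, so neither (i) nor (ii) can hold with margin $\kappa$. Let $x^\circ$ be the point at distance $L^{-5}$ from $\xi$ on the edge given by (iii). We check the conditions for exposure.
\begin{itemize}
\item Under $F'$, the point $x^\circ$ exceeds $\xi$ by at least $L^{-6}$ in one objective.
\item We have $F'(x^\circ)\ge F'(x)-CL^{-5}\ge r+L^{-6}$. So \eqref{eq:b} holds for $x^\circ$ with right side $L^{-6}$.
\item If another vertex had $F'(\xi')\ge F'(x^\circ)-L^{-6}$, then $F(\xi')\ge F(\xi)-CL^{-2}$. The separation of vertex values would give $F(\xi')\ge F(\xi)+\kappa$. This is (ii), which we excluded.
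\end{itemize}
This proves the claim. Now apply \eqref{eq:shift}, a union bound over $z$, and Lemmas~\ref{lem:budget} and~\ref{lem:avoid}. They show that $f$ is unresolved with probability at most $L^C/n+\negl$. This tends to zero if $c$ is small.

Let $\pi(u)$ maximize $s_u(\mu_n(x))$ subject to $\sigma_n(x)\le1/L$, and let it be arbitrary if there is no such $x$. Suppose $f\in\cE'\cap\cK_n$ is not unresolved. For each $u$, either the optimal utility is below $1/L$, or it is attained at a design with $\sigma_n\le1/L$. In both cases $\pi(u)$ loses at most $C\ell/L$. Hence $\cL(\pi,f)\le C\ell^M/L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The bound on $\E R_n$ follows from \eqref{eq:gap}, the tail bound on $\|f\|$, and Lemma~\ref{lem:budget} with $L$ a small power of $n$. The lower bound on the decision regret follows from Theorem~\ref{thm:dich}(a) and $\PP(\mathsf{Iso})>0$.

For the upper bound, put $b=\ell^{1/8}$ and $\delta=\ell^{-1/(8\nu)}$. Say that there is a \emph{hole} if some $z\in\X$ is farther than $\delta$ from $X_n$. In that case $g=4b\,\varphi((\cdot-z)/\delta)$ vanishes on $X_n$ and has $|g|_n\le C\ell^{1/4}$. If $\|F\|\le b$, then $F+g\in\cB_n(\ell)$. By \eqref{eq:cs}, Jensen's inequality and Lemma~\ref{lem:budget},
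\[
\PP(\text{hole})\le\PP(\|f\|>b)+e^{C\sqrt\ell}\,(\ell^C/n)^{1/2}\le1/\ell .
\]
If there is no hole, every $x$ has at least $c\delta^{-d/2}$ designs within $\sqrt\delta$. Then $\sigma_n\le C\delta^{1/4}$ by \eqref{eq:sd}. The error $\zeta=f-\mu_n$ therefore satisfies $\E\int|\zeta|^2\le C\sqrt\delta+C\,\PP(\text{hole})$.

Since $\zeta$ is Lipschitz, $\|\zeta\|_\infty^{d+2}\le C\|\zeta\|^d\int|\zeta|^2$. The recommendation that maximizes $s_u(\mu_n(x))$ has $\cL\le C(1+\|f\|)^{M-1}\|\zeta\|_\infty$. All moments of $\|f\|$ and $\|\zeta\|$ are bounded uniformly in $n$. H\"older's inequality now gives
\[
\E\cL\le C\Big(\E\int|\zeta|^2\Big)^{1/(d+2)}\le\ell^{-c}.
\]
For random search, a hole of radius $\delta=n^{-1/(2d)}$ has negligible probability, and the same calculation gives $n^{-c}$. \qed

\section{Regret Bounds for Finitely Many Sample Paths}\label{app:mc}

We first count uncertain evaluations. Suppose that $j$ designs of a batch have $\sigma_t>\tau$. Since $\det(I+K/\lambda)\ge1+\operatorname{tr}K/\lambda$, the information gain of the batch is at least $\frac12\log(1+j\tau^2/\lambda)\ge cj/(\tau^{-2}+q)$. The gains of all batches sum to at most $\gamma_n$. Hence
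\begin{equation}\label{eq:count}
\#\{n_0\le t<n:\sigma_t(x_{t+1})>\tau\}\le C(\tau^{-2}+q)\gamma_n ,
\end{equation}
with $C$ independent of $q$. For fixed $q$, integrating over $\tau\in(0,1)$ gives $\sum_t\sigma_t(x_{t+1})\le Cn\epsilon_n$.

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
\emph{Upper bound.} Outside a negligible event, $f$ and all samples of step $t$ lie in $\cK_t$, for every $t$. That event contributes negligibly to the expectations below, by Cauchy--Schwarz.

Sort the steps into $O(\ell)$ classes according to the dyadic interval that contains $w_t(x_{t+1})$. Let $X'_t$ be the designs chosen earlier in the class of step $t$. The widths $w_t$ decrease with $t$. So each sample of step $t$ is within $4w_t(x_{t+1})$ of $f$ on $X'_t\cup\{x_{t+1}\}$, and
\[
\alpha_t(x_{t+1})\le\HVI\big(f(x_{t+1})\mid f(X'_t)\big)+C\ell^{M-1}w_t(x_{t+1}).
\]
Within each class, the first term telescopes to at most $C\ell^M$. Therefore $\sum_t\alpha_t(x_{t+1})=\tilde O(n\epsilon_n)$. Next, $N\alpha_t(x_{t+1})\ge I_t(\tilde f^{\,1})$, and $\E I_t(\tilde f^{\,1})=\E I_t(f)\ge\E I_n(f)$. Hence $\E I_n(f)=\tilde O(\epsilon_n)$. The bound follows from \eqref{eq:gap} and Jensen's inequality.

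\emph{Lower bound.} Let $r=0$ and $b=1/(4M)$. The domain has three parts.
\begin{itemize}
\item One design with the known value $(2,2b,\dots,2b)$. It is the initial design.
\item \emph{Simplex designs}, with known values. There is one for each $y\in n^{-2}\mathbb Z^M$ with $y\ge0$ and $\mathbf 1^\top y=1$.
\item $n^{10}$ \emph{decoys}, with independent $\mathcal N((3,b,\dots,b),I/n)$ values.
\end{itemize}
This prior is admissible, and $\gamma_n\le1/(2\lambda)$.

The true values of the distinct decoys chosen by the algorithm are i.i.d.\ draws from the prior, since each is unobserved when first chosen. A sample path has the same joint law with the history as $f$. By Gaussian tail bounds, the following hold with probability tending to one, for $f$ and for every sample at every step:
\begin{itemize}
\item all chosen decoys have first objective at most $3+3\sqrt{\ell/n}$;
\item some decoy has first objective at least $3+4\sqrt{\ell/n}$;
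\item all other objectives of all decoys lie in $[b/2,2b]$.
\end{itemize}
On this event, every step has $\max\alpha_t\ge\eta:=(b/2)^{M-1}n^{-1/2}/N$.

Any part of the region under the simplex that a decoy dominates is already dominated by the initial design. So the simplex designs are chosen by the deterministic greedy rule, and each of them gains at least $\eta$. Let $\rho_j$ be the hypervolume still available from simplex designs after $j$ have been chosen. By \eqref{eq:gap}, $\rho_{j+1}\le\rho_j-c\rho_j^M$, and hence $\rho_j\le Cj^{-1/(M-1)}$. If $J$ are chosen in total, then $J\eta/2\le\rho_{\lfloor J/2\rfloor}$. Thus $J\le C\eta^{-(M-1)/M}$.

For $2Mn^{-2}\le s\le1/4$, the slab $\{z>2b:\ 1-s\le\mathbf 1^\top z\le1-Mn^{-2}\}$ has volume at least $cs$. All of it is dominated by simplex designs, and none of it by other designs. A single simplex design dominates volume at most $s^M$ of it. So $R_n\ge cs-Js^M$. Taking $s$ to be a small multiple of $\eta^{1/M}$ gives $R_n\ge cn^{-1/(2M)}$.
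\end{proof}

With $J\le n$, the last paragraph also shows that every algorithm has $\E R_n\ge cn^{-1/(M-1)}$ on this prior.

\section{Regret Bound for the Offset Criterion}\label{app:fix}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
We work outside a negligible event. On the remaining event, $f\in\cK_t$ for all $t$. If $N<\infty$, all samples of step $t$ lie in $\cK_t$. If $N=\infty$, Markov's inequality lets us assume that $\PP_t(\cK_t)\ge1/2$ and that paths outside $\cK_t$ contribute at most $n^{-2}$ to $\alpha_t^+$.

For $t\ge\max(n_0,1)$, let $\pi_t(u)$ maximize $s_u((\mu_t+w_t)(x))$ over $x\in X_t$, and let $b_t(u)$ be the maximum. Define
\[
\Delta_t=\sup_u\Big[\max_xs_u\big((\mu_t+2w_t)(x)\big)-b_t(u)\Big],\qquad s^*(u)=\max_xs_u(f(x)).
\]
The number $\Delta_t$ is computed from the data. We have $0\le\Delta_t\le C\ell$ and $s^*\le b_t+\Delta_t$.

\emph{A small $\Delta_T$ certifies $\pi_T$.} If $b_T(u)>0$, then $w_T(\pi_T(u))\le\Delta_T$ by the definition of $\Delta_T$. For $t\ge T$, every $F\in\cK_t$ satisfies $F\ge f-2w_t\ge\mu_T-3w_T$. Hence
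\begin{equation}\label{eq:cert}
s_u\big(F(\pi_T(u))\big)\ge s^*(u)-5\Delta_T\qquad\text{for all }t\ge T\text{ and }F\in\cK_t .
\end{equation}
This inequality is trivial if $b_T(u)=0$. Taking $F=f$ gives $\cL(\pi_T,f)\le C\ell^{M-1}\Delta_T$. It therefore suffices to find $T\le n$ with $\Delta_T\le2\epsilon$ and to recommend $\pi_T$.

\emph{A large $\Delta_t$ gives a large acquisition value.} Under every $F\in\cK_t$, the shifted candidate value in \eqref{eq:fix} is at least $\mu_t+2w_t-\epsilon$. The values at the designs are at most $\mu_t+w_t$. By \eqref{eq:gap},
\begin{equation}\label{eq:low}
\alpha_t^+(x_{t+1})\ge\tfrac12[\Delta_t-\epsilon]_+^M .
\end{equation}

\emph{The acquisition values have a small sum.} Call step $t$ \emph{sure} if $w_t(x_{t+1})\le\epsilon/7$, and in that case put $y_t=f(x_{t+1})-2\epsilon/7$. Under any $F\in\cK_t$, the shifted value of $x_{t+1}$ is at most $y_t$. Under any $F\in\cK_{t'}$ with $t'>t$, we have $F(x_{t+1})\ge y_t$.

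So the region counted at a sure step $t$, under any $F\in\cK_t$, is dominated by $y_t$ and by no vector $y_{t''}$ from an earlier sure step. If $t\ge T$, then by \eqref{eq:cert} it also lies in the shell $\{u+s:s^*(u)-5\Delta_T\le s\le s^*(u),\ s\ge0\}$, up to a null set. These containing sets do not depend on $F$, and they are disjoint for different $t$. Therefore
\begin{equation}\label{eq:up}
\sum_{t\ge T\text{ sure}}\alpha_t^+(x_{t+1})\le C\ell^{M-1}\Delta_T+1/n .
\end{equation}

\emph{Counting steps.} Let $\delta\ge2\epsilon$ and suppose $\Delta_T\le2\delta$. By \eqref{eq:low} and \eqref{eq:up}, at most $C(\ell/\delta)^{M-1}$ sure steps $t\ge T$ have $\Delta_t>\delta$. Sum this over $\delta=2\epsilon,4\epsilon,\dots$. Then at most $C(\ell/\epsilon)^{M-1}=o(n)$ sure steps occur before $\Delta_t$ first falls to $2\epsilon$ or below. By \eqref{eq:count}, at most $C(\ell^2\epsilon^{-2}+q)\gamma_n=o(n)$ steps are not sure. So the required $T$ exists, and $\E\cL\le C\ell^{M-1}\epsilon$. Finally, $R_n\le\cL(\pi,f)$ for every $\pi$ with values in $X_n$, by \eqref{eq:hv}.
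\end{proof}

\end{document}
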